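# CLT FOR HIGH-DIMENSIONAL $R^2$ STATISTICS BEYOND INDEPENDENT COMPONENTS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a central limit theorem (CLT) for the $R^2$ statistic when $\limsup p/n<1$, without a structural model for the population. Two conditions are imposed: the fourth powers of standardized linear combinations of the variables are uniformly integrable, and the population does not put too much mass near any subspace. The center is determined by a multivariate $t$ functional of the population. The limit has an explicit variance and an explicit bias, which can be nonzero even when the response is uncorrelated with the regressors. For independent components models, we obtain the CLT of Li and Hong (2024) with uniformly integrable fourth powers in place of sixth moments, and with any number of latent components. For these models, a confidence interval for the squared multiple correlation coefficient follows when $p/n$ is also bounded away from zero.

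*Key words and phrases:* High dimension, independent components model, multiple correlation coefficient, scatter functional.

## 1. Introduction

The multiple correlation coefficient $\rho_p$ is the largest correlation that a response $y$ attains with a linear function of $x=(x_1,\ldots,x_p)'$. Its square is usually estimated by the $R^2$ statistic of a sample of size $n$. Fisher (1928) found the law of $R^2$ for Gaussian data; see also Anderson (2003). For fixed $p$, asymptotic normality needs only moment conditions (Dedecker, Guedj and Taupin (2024)).

When $p/n\to c\in(0,1)$, the available theory depends on a model. Zheng et al. (2014) prove a CLT centered at $p/n+(1-p/n)\rho_p^2$ for a particular *independent components* (IC) model, and Guo and Cheng (2022) treat a linear regression. Li and Hong (2024) unify the two results in a general IC model. They require bounded sixth moments, and their number $m$ of latent components must satisfy $\limsup m/n<1$. Hong et al. (2025) prove asymptotic normality of an adjusted statistic in a model covering elliptical and IC populations. The effect of an elliptical radius on inverse sample covariance matrices was analyzed earlier by El Karoui (2010).

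Other recent work replaces independence by conditions on quadratic forms. It includes consistent estimation of $\rho_p^2$ for $p>n$ (Hong, Li and Pan (2026)), local laws (Fan et al. (2026); Ma and Misiakiewicz (2026)), and CLTs for linear spectral statistics (Yin and Zhou (2026)).

Our main result is a CLT for $R^2$ that needs no latent components, no elliptical symmetry, and no concentration of quadratic forms. It assumes uniformly integrable fourth powers of projections and a subspace condition. The latter implies $\limsup p/n<1$, and we show that it characterizes a stable form of invertibility of the sample covariance matrix. The center, bias and variance are explicit functionals of the population. The bias is asymptotically zero in IC models, and an example shows that it cannot be dropped in general. Specializing to IC models removes both the sixth moments and the restriction on $m$ from the theorem of Li and Hong (2024).

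Section 2 states the CLT and discusses special cases. Section 3 gives a confidence interval under the IC model. All proofs are in the Supplementary Material that follows.

## 2. Main Results

### 2.1. The $R^2$ statistic and its population counterpart

Let $z_1,\ldots,z_n$ be independent copies of $z=(y,x')'$, whose law may depend on $n$. Its mean is $\mu=(\mu_y,\mu_x')'$, and its covariance matrix $\Sigma$ is nonsingular, with blocks $\sigma_{yy},\sigma_{xy},\Sigma_{xx}$. With hats denoting sample covariances,
$$\rho_p^2=\frac{\sigma_{xy}'\Sigma_{xx}^{-1}\sigma_{xy}}{\sigma_{yy}},\qquad R^2=\frac{\hat\sigma_{xy}'\hat\Sigma_{xx}^{-1}\hat\sigma_{xy}}{\hat\sigma_{yy}}.$$
We define $R^2$ arbitrarily when $\hat\Sigma$ is singular. Put $c_n=p/n$ and $d=p+2$, and standardize the population by
$$\tilde y=\frac{y-\mu_y}{\sqrt{\sigma_{yy}}},\qquad \epsilon=\frac{y-\mu_y-\sigma_{xy}'\Sigma_{xx}^{-1}(x-\mu_x)}{\sqrt{\sigma_{yy}(1-\rho_p^2)}},\qquad v=\begin{pmatrix}\epsilon\\1\\ \Sigma_{xx}^{-1/2}(x-\mu_x)\end{pmatrix}.$$
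Then $\mathbb E vv'=I_d$. The residual $\epsilon$ is uncorrelated with $x$, but may depend on it.

Let $Q$ be the positive definite solution of
$$Q^{-1}=F(Q),\qquad F(M)=\mathbb E\frac{vv'}{1+v'Mv/n}.\tag{2.1}$$
Equivalently, $nQ^{-1}/(n-d)$ is the scatter functional of $v$ associated with the multivariate $t$ likelihood with $n-d$ degrees of freedom (Kent and Tyler (1991); Dudley, Sidenko and Wang (2009)). With $e_k$ the $k$th coordinate vector and $|\cdot|$ the Euclidean norm, set
$$r=Q^{1/2}v,\qquad a=\frac{Q^{1/2}e_1}{\sqrt{Q_{11}}},\qquad \omega=\frac1{1+|r|^2/n},$$
$$\psi=\omega^2a'r,\qquad f=\omega(a'r)^2,\qquad g=\frac{\omega\,r'Dr}{n}.$$
Here the symmetric matrix $D$ solves the linear equation
$$D=\mathbb E\{\omega(f+\omega\,r'Dr/n)\,rr'\}.\tag{2.2}$$

### 2.2. CLT for the $R^2$ statistic

The following conditions concern the sequence of populations as $n\to\infty$.

**Assumption 1.** *The variables $(u'v)^4$, indexed by $n$ and by unit vectors $u\in\mathbb R^d$, are uniformly integrable. We write $K$ for the supremum of their means.*

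**Assumption 2.** *There is $\delta\in(0,1)$ such that, for all large $n$ and every orthogonal projection $P$ on $\mathbb R^d$ of rank $k\ge1$,*
$$\mathbb P(|Pv|^2\ge\delta k)\ge(1+\delta)\frac kn .$$

**Remark 1.** Assumption 2 is a quantitative form of the subspace condition of Kent and Tyler (1991). Taking $P=I_d$ gives $\limsup c_n<1$. Under Assumption 1, it is necessary and sufficient for the standardized sample matrix to stay bounded below after a small fraction of the data is discarded; see Lemma 4.

**Remark 2.** Given Assumption 1 and $\limsup c_n<1$, each of the following implies Assumption 2:

- (a) $d\le n/(8K)$;
- (b) $\operatorname{Var}(|Pv|^2)=o(n^2)$, uniformly over orthogonal projections $P$;
- (c) the standardized linear combinations of $z$ have uniformly bounded densities.

For example, (c) covers log-concave populations and multivariate $t$ populations with a fixed number of degrees of freedom greater than four.

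We write $T_n\simeq N(b_n,\sigma_n^2)$ if $b_n$ and $\sigma_n^2$ are bounded and
$$\mathbb Ee^{itT_n}-\exp(itb_n-t^2\sigma_n^2/2)\to0\qquad\text{for every real }t.$$
When $\liminf\sigma_n>0$, this gives $(T_n-b_n)/\sigma_n\to N(0,1)$ in distribution.

**Theorem 1.** *Under Assumptions 1 and 2, equations (2.1) and (2.2) have unique solutions for all large $n$, and*
$$\sqrt n\,\frac{R^2-\theta_n}{1-\theta_n}\simeq N(b_n,\sigma_n^2),\qquad \theta_n=1-\frac{1-\rho_p^2}{Q_{11}}.$$
*The bias and variance are*
$$b_n=n^{-3/2}\,\mathbb E\{\psi_1\psi_2(r_1'r_2)^3\},\qquad \sigma_n^2=\operatorname{Var}(\tilde y^2-f-g)+2\,\mathbb E(fg),$$
*where the subscripts 1 and 2 indicate independent observations.*

Neither $c_n$ nor $\rho_p$ has to converge, and $\rho_p\to1$ is allowed. The bias is nonnegative, because $n^{3/2}b_n$ is the squared Frobenius norm of the tensor $\mathbb E(\psi\,r^{\otimes3})$.

Consider now the IC model
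$$z=\mu+Aw,\qquad A\in\mathbb R^{(p+1)\times m},\quad \operatorname{rank}(A)=p+1,\tag{2.3}$$
where $w_1,\ldots,w_m$ are independent, with mean zero, variance one and fourth moments $\tau_i$. Here $\tilde y=\alpha'w$ and $\epsilon=\beta'w$ for unit vectors $\alpha$ and $\beta$. Put $\nu_n=c_n/(1-c_n)$.

**Corollary 1.** *In model (2.3), let $m\ge p+1$ be arbitrary. Suppose that $\limsup c_n<1$ and that the $w_i^4$ are uniformly integrable over $i$ and $n$. Then*
$$\sqrt n\,\frac{R^2-c_n-(1-c_n)\rho_p^2}{(1-c_n)(1-\rho_p^2)}\simeq N(0,s_n^2),$$
*where*
$$s_n^2=2\nu_n+\operatorname{Var}(\tilde y^2-\epsilon^2)=2\nu_n+4\rho_p^2+\sum_{i=1}^m(\tau_i-3)(\alpha_i^2-\beta_i^2)^2 .$$

This contains Theorem 1 of Li and Hong (2024). Under their assumptions, multiply the last expression by $(1-c_n)^2(1-\rho_p^2)^2$. The first two terms then converge to their $\sigma_1^2(c,\rho^2)$, and the sum converges to their $\sigma_2(c,\rho^2)$.

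When $\rho_p=0$ and $c_n\to c$, the IC limit of $\sqrt n(R^2-c_n)$ is $N\{0,2c(1-c)\}$. The next model shows that this can fail even for pairwise independent signs.

**Model 1.** Let $w_0,\ldots,w_m$ be independent symmetric signs. Take $y=w_0$ and $x=(w_0w_jw_k)_{1\le j<k\le m}$, with $p=m(m-1)/2$ and $c_n\to c\in(0,1)$.

Here $\rho_p=0$, both assumptions hold, and Theorem 1 gives
$$\sqrt n(R^2-c_n)\to N\{(1-c)(2c)^{3/2},\,2c(1-c)\}\tag{2.4}$$
in distribution. The upper-tail test of $\rho_p=0$ calibrated by the IC limit therefore rejects too often in this model.

## 3. Interval Estimation of $\rho_p^2$ in an IC Model

The interval of Li and Hong (2024) is constructed for a linear regression whose error is independent of $x$. Corollary 1 leads to an interval for the whole model (2.3).

Let $\hat\epsilon_j$ be the least squares residuals of $y$ on $(1,x)$. Put $s_e^2=\sum_j\hat\epsilon_j^2/(n-p-1)$ and $s_y^2=\sum_j(y_j-\bar y)^2/n$, and define
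$$\hat V=\frac1n\sum_{j=1}^n\left\{\frac{(y_j-\bar y)^2}{s_y^2}-\frac{\hat\epsilon_j^2}{(1-c_n)^2s_e^2}\right\}^2,\qquad \hat s^2=\max\{\hat V-2\nu_n-3\nu_n^2,\ 2\nu_n\}.$$
Truncating at a lower bound for the variance follows Li and Hong (2024).

**Theorem 2.** *Under the conditions of Corollary 1, $\hat s^2-s_n^2\to0$ in probability. Suppose also that $\liminf c_n>0$, and put $\hat\rho^2=(R^2-c_n)/(1-c_n)$. Then, for every $t>0$, the interval*
$$\hat\rho^2\pm t\,\frac{(1-\hat\rho^2)\hat s}{\sqrt n}$$
*covers $\rho_p^2$ with probability tending to $\mathbb P\{|N(0,1)|\le t\}$.*

## Supplementary Material

We use the leave-one-out identities of random matrix theory (Bai and Silverstein (2010)). Part of Lemma 4 follows the small-ball method of Koltchinskii and Mendelson (2015). Lemma 6 derives a differential equation for a characteristic function, in the manner of Tikhomirov (1980).

### S1. Preliminaries

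Constants $C$ do not depend on $n$, which is taken large. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For scalar random variables, $\|\cdot\|_q$ is the $L^q$ norm. We abbreviate "uniformly integrable" to UI.

For a deterministic matrix $M$ and a scalar variable $\phi$, Assumption 1 and $d\le n$ give
$$\|v'Mv\|_2\le C\|M\|_*,\qquad \|v_1'Mv_2\|_4\le C\sqrt n\|M\|,\qquad |\mathbb E\phi v|+\|\mathbb E\phi vv'\|\le C\|\phi\|_2.\tag{S.1}$$
These follow from the singular value decomposition, conditioning on $v_2$, and the Cauchy–Schwarz inequality, respectively. For $M\succeq0$, Jensen's inequality under each probability measure $(u'v)^2d\mathbb P$, $|u|=1$, gives
$$\mathbb E\frac{vv'}{(1+v'Mv/n)^j}\succeq(1+K\operatorname{tr}M/n)^{-j}I,\qquad j=1,2.\tag{S.2}$$
For a projection $P$ of rank $k$, we have $\mathbb E|Pv|^4\le Kk^2$. The Paley–Zygmund inequality therefore gives
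$$\mathbb P(|Pv|^2\ge k/2)\ge1/(4K).\tag{S.3}$$

We use three standard facts about $N$ independent observations (Boucheron, Lugosi and Massart (2013), Chapters 3, 6 and 11).

- *Efron–Stein inequality.* If $Z_j$ does not depend on observation $j$, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.
- *Bounded differences.* If changing one observation changes $Z$ by at most $b$, then $\mathbb P(Z>\mathbb EZ+t)\le\exp\{-2t^2/(Nb^2)\}$.
- *Symmetrization and contraction.* If $\chi$ is 1-Lipschitz with $\chi(0)=0$, and the $\varsigma_j$ are independent symmetric signs, then
$$\mathbb E\sup_{u\in\mathcal U}\sum_j\{\mathbb E\chi(u'v)-\chi(u'v_j)\}\le2\,\mathbb E\sup_{u\in\mathcal U}\sum_j\varsigma_ju'v_j.$$

Assumptions 1 and 2 are in force in Sections S2–S4, except in the converse part of Lemma 4.

### S2. The matrix equation and the smallest eigenvalue

**Lemma 1.** *There is $C_0=C_0(K,\delta)$ such that $M\succ0$ and $F(M)\preceq(1+\delta/2)M^{-1}$ imply $\|M\|\le C_0$.*

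*Proof.* We may assume $\|M\|\ge6$. By (S.2), $\|M\|\le\frac32(1+K\operatorname{tr}M/n)$, so $\operatorname{tr}M\ge n\|M\|/(2K)$.

Let $P_t$ be the spectral projection of $M$ for $[t,\infty)$, and let $k(t)$ be its rank. Since $\operatorname{tr}M\le k(t)\|M\|+nt$, we have $k(t)\ge n/(4K)$ for $t\le t_0:=\|M\|/(4K)$.

Take $1\le s<t\le t_0$. On the event $|P_tv|^2\ge\delta k(t)$, we have $v'P_sMv\ge t\delta n/(4K)$. Also $v'Mv\le v'P_sMv+s|v|^2$. Hence, on that event,
$$\frac{v'P_sMv}{n+v'Mv}\ge1-\frac{4K(n+s|v|^2)}{t\delta n}.$$
Taking the trace of the hypothesis against $P_sM$ and using Assumption 2, we obtain
$$(1+\delta/2)\frac{k(s)}n\ge\mathbb E\frac{v'P_sMv}{n+v'Mv}\ge(1+\delta)\frac{k(t)}n-\frac{8Ks}{\delta t}.$$
With $L=128K^2/\delta^2$, it follows that
$$k(t/L)\ge\frac{1+3\delta/4}{1+\delta/2}\,k(t),\qquad L\le t\le t_0.$$
Since $n/(4K)\le k(t)\le n$, the number of times this step can be iterated is bounded in terms of $K$ and $\delta$. This bounds $t_0$. ∎

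**Lemma 2.** *Equation (2.1) has a unique solution, and $I\preceq Q\preceq C_0I$. If $M\succ0$, $0\le\eta\le\delta/2$ and*
$$(1+\eta)^{-1}M^{-1}\preceq F(M)\preceq(1+\eta)M^{-1},\tag{S.4}$$
*then $\|M-Q\|\le C\eta$.*

*Proof.* The map $F$ reverses order and $F\preceq I$. Thus the sequence $Q_0=I$, $Q_{j+1}=F(Q_j)^{-1}$ increases. In particular $F(Q_j)\preceq Q_j^{-1}$, so Lemma 1 bounds the sequence. Its limit solves (2.1).

Let $M_1$ and $M_2$ satisfy (S.4), so that $I/2\preceq M_j\preceq C_0I$. Let $t\le2C_0$ be the least number with $M_1\preceq tM_2$, and suppose $t>1$. With $q=v'M_2v/n$, (S.2) gives
$$tF(tM_2)-F(M_2)=(t-1)\,\mathbb E\frac{vv'}{(1+tq)(1+q)}\succeq\frac{t-1}CF(M_2).$$
Consequently,
$$(1+\eta)M_1^{-1}\succeq F(M_1)\succeq F(tM_2)\succeq\frac{1+(t-1)/C}{t(1+\eta)}M_2^{-1}.$$
Minimality of $t$ forces $1+(t-1)/C\le(1+\eta)^2$. Exchanging $M_1$ and $M_2$ gives $\|M_1-M_2\|\le C\eta$. The case $\eta=0$ proves uniqueness. ∎

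**Lemma 3.** *Let $N\le n$ and $n^{-2}\le\lambda\le1$. Put $H=(\lambda I+n^{-1}\sum_{j\le N}v_jv_j')^{-1}$, and let $H_1$ omit $v_1$. Suppose that $\mathbb P(\|H_1\|>L)\le e^{-n/L}$ for a constant $L$. Then the following hold, with $C$ depending only on $K$ and $L$.*

*(i) If $u_1,u_2$ are unit vectors and $\Psi\in C^2(\mathbb R^{2d})$ satisfies $|\nabla\Psi(0)|\le1$ and $\|\nabla^2\Psi\|\le1$, then $\operatorname{Var}\Psi(Hu_1,Hu_2)\le C/n$.*

*(ii) The matrix $M=\mathbb EH$ satisfies*
$$(1-Cn^{-1/2})M^{-1}\preceq\lambda I+(N/n)F(M)\preceq(1+Cn^{-1/2})M^{-1}.$$

*Proof.* Since $\|H_1\|\le n^2$, every fixed moment of $\|H_1\|$ is bounded. Write $H=H_1-hh'$, where $h=H_1v_1/(n+v_1'H_1v_1)^{1/2}$. Then
$$|h|^2\le\|H_1\|,\qquad |u'h|\le n^{-1/2}|u'H_1v_1|.\tag{S.5}$$

Let $\xi_1,\xi_2$ be the two blocks of $\nabla\Psi(H_1u_1,H_1u_2)$. They are independent of $v_1$, with norms at most $C(1+\|H_1\|)$. By Taylor's formula, omitting $v_1$ changes $\Psi$ by at most
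$$\sum_{k=1}^2\{|\xi_k'h||u_k'h|+|h|^2(u_k'h)^2\}.$$
By (S.5), this has $L^2$ norm $O(1/n)$. The Efron–Stein inequality proves (i).

By (i) and (S.5), $\mathbb E\{u'(H_1-M)u\}^2\le C/n$ for unit $u$, and $\|\mathbb EH_1-M\|\le C/n$. Conditioning on $v_1$ gives $\|v_1'(H_1-M)v_1/n\|_2\le Cn^{-1/2}$. By exchangeability,
$$I=\lambda M+\frac Nn\,\mathbb E\frac{H_1v_1v_1'}{1+v_1'H_1v_1/n}.$$
Replace $H_1$ by $M$ in the denominator. By the Cauchy–Schwarz inequality, this changes each bilinear form in unit vectors by $O(n^{-1/2})$. Thus $\|I-M\{\lambda I+(N/n)F(M)\}\|\le Cn^{-1/2}$. The product is similar to the symmetric matrix $M^{1/2}\{\lambda I+(N/n)F(M)\}M^{1/2}$, which proves (ii). ∎

**Lemma 4.** *Under Assumption 1, Assumption 2 holds if and only if there is $c_0\in(0,1)$ such that, for all large $n$,*
$$\mathbb P\Big\{\lambda_{\min}\Big(\frac1n\sum_{j\le(1-c_0)n}v_jv_j'\Big)<c_0\Big\}\le e^{-c_0n}.\tag{S.6}$$

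*Proof.* Suppose that Assumption 2 holds. Take $N=\lceil(1-\delta/8)n\rceil$ and a fixed $\lambda\in(0,1)$, to be chosen below. Lemmas 3(ii) and 1 give $\|\mathbb EH\|\le C_0$ for large $n$. The constant $C_0$ does not depend on $\lambda$.

Let $P$ project onto the eigenvectors of $S_0=n^{-1}\sum_{j\le N}v_jv_j'$ with eigenvalues below $\lambda$. Its rank $k$ satisfies $\mathbb Ek\le2\lambda\,\mathbb E\operatorname{tr}H\le2\lambda C_0n$. By interlacing, changing one observation changes $k$ by at most one. Hence $k\le3\lambda C_0n$ outside an event of exponentially small probability. Condition on $S_0$ with this property.

A unit vector with $|(I-P)u|\ge\sqrt\lambda$ satisfies $u'S_0u\ge\lambda^2$. For the set $\mathcal U$ of the other unit vectors, use the next $N'=\lfloor\delta n/16\rfloor$ observations and $\chi(t)=\min(|t|,1)$. By (S.3), $\mathbb E\chi(u'v)\ge1/(6K)$. Symmetrization and contraction give
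$$\mathbb E\sup_{u\in\mathcal U}\frac1{N'}\sum_j\{\mathbb E\chi(u'v)-\chi(u'v_j)\}\le\frac{2(\sqrt k+\sqrt{\lambda d})}{\sqrt{N'}}\le C(K,\delta)\sqrt\lambda.$$
Choose $\lambda$ so that this is at most $1/(24K)$. By bounded differences, the supremum is at most $1/(12K)$ outside another exponentially unlikely event. Then $\sum_j(u'v_j)^2\ge N'/(12K)^2$ on $\mathcal U$. This proves (S.6).

Conversely, assume (S.6) and put $\delta=c_0^2/4$. Suppose that, for infinitely many $n$, some $P$ of rank $k$ violates Assumption 2. By (S.3), $k>n/(8K)$. The number of $j\le(1-c_0)n$ with $|Pv_j|^2\ge\delta k$ is binomial, with mean at most $(1-3c_0/4)k$. It is therefore at most $(1-c_0/2)k$ with probability tending to one.

The subspace of the range of $P$ orthogonal to these $v_j$ then has dimension at least $c_0k/2$. The compression of the matrix in (S.6) to this subspace has trace at most $\delta k$. Its least eigenvalue is at most $2\delta/c_0<c_0$, a contradiction. ∎

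### S3. Fluctuations of the inverse

From now on $\lambda=n^{-2}$ and $N=n$. Put
$$G=Q^{-1/2}HQ^{-1/2}=\Big(\lambda Q+\frac1n\sum_jr_jr_j'\Big)^{-1}.$$
Let $G_j$ omit observation $j$, and let $G_{12}$ omit the first two. By Lemma 2, Assumption 1 and (S.1) apply to $r$, with new constants. Likewise, Lemma 3(i) applies to $G$, $G_1$ and $G_{12}$. Equation (2.1) becomes
$$\mathbb E(\omega rr')=I.\tag{S.7}$$

By Lemma 4, the norms of these inverses are bounded by a constant outside events of probability at most $e^{-c_0n}$. They never exceed $n^2$. Each expression below is bounded by a fixed power of $n$ once the omitted observations are integrated out. The exceptional events thus contribute exponentially small errors, which we suppress when bounding these norms by $C$.

Identify $(r,\omega)$ with $(r_1,\omega_1)$, and let $\mathbb E_r$ integrate over this observation only. Write $r_0$ for a further independent copy. Set
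$$\Delta=G_1-I,\qquad \hat\omega=(1+r'G_1r/n)^{-1},\qquad \kappa=\omega\,r'\Delta r/n.$$
Lemmas 1–4 give $\|\mathbb EH-Q\|\le Cn^{-1/2}$. Together with Lemma 3(i) and (S.5), this yields, for deterministic $u_1,u_2$,
$$\|\mathbb E\Delta\|\le Cn^{-1/2},\qquad \mathbb E(u_1'\Delta u_2)^2\le C|u_1|^2|u_2|^2/n.\tag{S.8}$$
The same bounds hold for $G-I$ and $G_{12}-I$. Since $\omega|r|^2\le n$ and $\hat\omega(1+\kappa)=\omega$,
$$|\kappa|\le\|\Delta\|,\qquad \mathbb E(\kappa^2\mid r)\le C/n,\qquad \hat\omega=\omega-\hat\omega\kappa=\omega-\omega\kappa+\hat\omega\kappa^2.\tag{S.9}$$
Conditioning on $G_1$ shows that the variables $(u'G_1r)^4$, $|u|=1$, are UI.

We also have $G=G_1-\hat\omega G_1rr'G_1/n$ and $Gr=\hat\omega G_1r$. If the matrix $\Phi$ is a permutation invariant function of the sample, expanding $\operatorname{tr}(\Phi GG^{-1})$ gives
$$\mathbb E\operatorname{tr}\Phi=\mathbb E(\hat\omega\,r'\Phi G_1r)+\lambda\,\mathbb E\operatorname{tr}(\Phi GQ).\tag{S.10}$$

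On symmetric matrices, define
$$\mathcal L(M)=n^{-1}\mathbb E\{\omega^2(r'Mr)rr'\}.$$
This map preserves order. It is self-adjoint and positive semidefinite for the trace inner product $\langle\cdot,\cdot\rangle$. By (S.7) and (S.2),
$$\mathcal L(I)=I-\mathbb E(\omega^2rr')\preceq(1-\gamma)I,\qquad\gamma=(1+KC_0)^{-2}.$$
Hence $\|\mathcal L(M)\|\le(1-\gamma)\|M\|$, and the eigenvalues of $\mathcal L$ lie in $[0,1-\gamma]$. For $\mathcal R=(\mathrm{id}-\mathcal L)^{-1}$, we obtain, using (S.1),
$$\|\mathcal R(M)\|\le\|M\|/\gamma,\qquad \|\mathcal R\mathcal L(M)\|\le C\|M\|_*/n.\tag{S.11}$$
In particular, (2.2) has the unique solution $D=n\mathcal R\mathcal L(aa')$, and $0\preceq D\preceq CI$. Thus $0\le g\le C$, and $\sigma_n^2$ is bounded. Hölder's inequality and (S.1) show that, for any function $\phi$ of $r$,
$$\|\mathbb E(\phi\,r^{\otimes3})\|_F^2=\mathbb E\{\phi_1\phi_2(r_1'r_2)^3\}\le Cn^{3/2}\|\phi\|_4^2.\tag{S.12}$$
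So $b_n$ is bounded too.

**Lemma 5.** *For deterministic symmetric $M$,*
$$\|\mathbb E(\Delta M\Delta)-\mathcal R\mathcal L(M)\|\le Cn^{-1/2}\|M\|.$$

*Proof.* Let $\|M\|=|u|=1$ and $J=\mathbb E(G_1MG_1)$. Taking $\Phi=uu'GM$ in (S.10) gives
$$u'Mu=\mathbb E\{\hat\omega(u'r)\,u'G_1MG_1r\}-\mathbb E\Big\{\hat\omega^2(u'r)(u'G_1r)\frac{r'G_1MG_1r}n\Big\}+O(n^{-1/2}).$$
Condition on $r$, and apply (S.9) and Lemma 3(i) with a quadratic $\Psi$. This gives
$$\|\hat\omega-\omega\|_2+n^{-1}\|\hat\omega^2r'G_1MG_1r-\omega^2r'Jr\|_2\le Cn^{-1/2}.$$
Up to $O(n^{-1/2})$, the two expectations are therefore $u'Ju$ and $u'\mathcal L(J)(\mathbb EG_1)u$. By (S.8), $\|M-J+\mathcal L(J)\|\le Cn^{-1/2}$, so $\|J-\mathcal R(M)\|\le Cn^{-1/2}$. Finally, $\mathbb E(\Delta M\Delta)=J-M+O(n^{-1/2})$ in operator norm, and $\mathcal R-\mathrm{id}=\mathcal R\mathcal L$. ∎

For the next lemma, let $u_1,u_2$ be deterministic unit vectors that may depend on $n$. Let $\ell=0$ or $\ell=\tilde y^2-1$. Put
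$$B_0=\tfrac12(u_1u_2'+u_2u_1'),\qquad B=\mathcal R(B_0)=B_0+B_1,\qquad\zeta_k=u_k'G_1r,$$
so that $\|B_1\|\le C/n$ by (S.11). Define
$$W=\sqrt n\,u_1'(G-I)u_2+\frac1{\sqrt n}\sum_j\ell_j,\qquad \Lambda=\sqrt n\,\mathbb E_r(\omega\kappa\,r'B_0\Delta r),$$
$$X^\circ=\omega r'B_0G_1r+\omega r'B_1r-\operatorname{tr}B,\qquad Y^\circ=\omega\zeta_1\zeta_2-\ell,\qquad\Gamma=\mathbb E\{(X^\circ-\ell)Y^\circ\}.$$

**Lemma 6.** $W\simeq N\{\mathbb E\Lambda,\max(\Gamma,0)\}$.

*Proof.* Conditioning on $r$ and using (S.8)–(S.9) bounds $\mathbb E\Lambda$. The squares of $X^\circ$, $Y^\circ$ and $\ell$ are UI, so $\Gamma$ is bounded.

*Step 1: $\operatorname{Var}\Lambda\to0$.* It suffices to treat
$$\Lambda_0(\Delta)=n^{-1/2}\mathbb E_r\{\phi\,(u_2'\Delta r)(r'\Delta r)\},\qquad\phi=\omega^2u_1'r,$$
because $\Lambda$ is the average of two such terms. Write $\Delta=\Delta_2-hh'$, where $\Delta_2=G_{12}-I$ and $h=G_{12}r_2/(n+r_2'G_{12}r_2)^{1/2}$. Then
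$$\sqrt n\{\Lambda_0(\Delta)-\Lambda_0(\Delta_2)\}=-(u_2'h)(\xi'h)-h'Mh+(u_2'h)\,\mathbb E_r\{\phi(h'r)^3\}.$$
Here $\xi=\mathbb E_r\{\phi(r'\Delta_2r)r\}$ and $M=\mathbb E_r\{\phi(u_2'\Delta_2r)rr'\}$ are independent of $r_2$.

By (S.1) and (S.8),
$$\mathbb E|\xi|^2\le C\,\mathbb E(\phi^2|r|^4)/n\le Cn.\tag{S.13}$$
Also $|\mathbb E_r\phi(h'r)^3|\le C|h|^3\le C$. By (S.5), the first and third terms have $L^2$ norm $O(n^{-1/2})$.

For the second term, put $V=\mathbb E(\Delta_2u_2u_2'\Delta_2)$, so that $\|V\|\le C/n$. Hölder's inequality and (S.1) give
$$\mathbb E\|M\|_F^2=\mathbb E\{\phi_0\phi\,(r_0'Vr)(r_0'r)^2\}\le\|\phi\|_4^2\,\|r_0'Vr\|_4\,\|r_0'r\|_4^2\le C\sqrt n.$$
Thus
$$\mathbb E(h'Mh)^2\le Cn^{-2}\mathbb E\|M\|_*^2\le Cn^{-1}\mathbb E\|M\|_F^2\le Cn^{-1/2}.$$
The Efron–Stein inequality gives $\operatorname{Var}\Lambda\le Cn^{-1/2}$.

*Step 2: $\mathbb E_r\{(X^\circ-\ell)Y^\circ\}-\Gamma\to0$ in $L^1$.* The integrand is a polynomial in $(\zeta_1,\zeta_2)$ whose coefficients depend only on $r$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one on $[-1,1]$. Multiply the integrand by
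$$\chi(\zeta_1/L)\,\chi(\zeta_2/L)\,\mathbf 1\{|u_1'r|+|u_2'r|+|\ell|\le L\}.$$
By uniform integrability, the resulting $L^1$ error tends to zero as $L\to\infty$, uniformly in $n$.

For fixed $L$, the new integrand has bounded first and second derivatives in $(\zeta_1,\zeta_2)$. Its $\mathbb E_r$-mean is therefore $\Psi(G_1u_1,G_1u_2)$, where $\Psi$ has bounded gradient and Hessian by (S.1). Lemma 3(i) shows that its variance tends to zero.

*Step 3: a conditional mean.* Put
$$X=\hat\omega r'BG_1r-\operatorname{tr}B,\qquad Y=\hat\omega\zeta_1\zeta_2-\ell.$$
By (S.8), (S.9) and uniform integrability, $\|X-X^\circ\|_2+\|Y-Y^\circ\|_2\to0$. Using (S.7), (S.9) and $B-\mathcal L(B)=B_0$, we get the exact identity
$$\mathbb E_rX=\operatorname{tr}(B_0\Delta)-n^{-1/2}\Lambda-\mathbb E_r(\omega\kappa\,r'B_1\Delta r)+\mathbb E_r(\hat\omega\kappa^2r'BG_1r).$$
Conditioning on $r$ gives
$$\mathbb E|\omega\kappa\,r'B_1\Delta r|+\mathbb E|\kappa^2r'B_1G_1r|\le C/n.$$
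The remaining part, which involves $B_0$, is controlled by Hölder's inequality:
$$\mathbb E\{\kappa^2|u_j'r||\zeta_k|\}\le\|\zeta_k\|_4\,\{\mathbb E(|u_j'r|^{4/3}|\kappa|^{8/3})\}^{3/4}\le Cn^{-3/4}.$$
Hence
$$\|\sqrt n\,\mathbb E_rX-\sqrt n\,u_1'\Delta u_2+\Lambda\|_1\to0.\tag{S.14}$$

*Step 4: the characteristic function.* Let $\varphi(t)=\mathbb Ee^{itW}$. The variable
$$W_1=W+Y/\sqrt n=\sqrt n\,u_1'\Delta u_2+n^{-1/2}\sum_{j\ge2}\ell_j$$
is independent of $r$. All errors in this step are uniform for bounded $t$. Since $Y^2$ is UI,
$$\|\sqrt n(e^{itW}-e^{itW_1})+itYe^{itW_1}\|_2\to0.\tag{S.15}$$

Taking $\Phi=e^{itW}B$ in (S.10) gives $\mathbb E(Xe^{itW})=O(\lambda)$. By (S.15),
$$\sqrt n\,\mathbb E(Xe^{itW_1})=it\,\mathbb E(XYe^{itW_1})+o(1).$$
Now (S.14), Step 1 and (S.8) give
$$\mathbb E\{\sqrt n\,u_1'(G-I)u_2\,e^{itW}\}=(\mathbb E\Lambda)\varphi(t)+it\,\mathbb E(XYe^{itW_1})+o(1).$$
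Since $\mathbb E\ell=0$, exchangeability and (S.15) also give
$$\mathbb E\Big(n^{-1/2}\sum_j\ell_je^{itW}\Big)=\sqrt n\,\mathbb E(\ell e^{itW})=-it\,\mathbb E(\ell Ye^{itW_1})+o(1).$$
Adding these relations and applying Step 2, we find
$$\varphi'(t)=(i\,\mathbb E\Lambda-t\Gamma)\varphi(t)+o(1).$$
Therefore $\varphi(t)=\exp(it\,\mathbb E\Lambda-t^2\Gamma/2)+o(1)$. The bound $|\varphi|\le1$ forces $\liminf\Gamma\ge0$. ∎

We record a consequence. Let $(u_1,u_2,\phi)$ be random and independent of $\Delta$, with $|u_1|,|u_2|$ tight and $\phi^4$ UI. If $Z=\sqrt n\,u_1'(\Delta-\mathbb E\Delta)u_2$ is bounded in $L^4$, then
$$\mathbb E(\phi Z^3)\to0.\tag{S.16}$$
Indeed, Lemma 6 with $\ell=0$ applies to every deterministic sequence of unit vectors. A subsequence argument then gives $\mathbb E\{\chi(Z)\mid u_1,u_2,\phi\}\to0$ in probability for every bounded continuous odd $\chi$. Hölder's inequality shows that $\phi Z^3$ is UI, so truncation proves (S.16).

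**Lemma 7.** *For $u_1=u_2=a$ and $\ell=\tilde y^2-1$, we have $\Gamma=\sigma_n^2+o(1)$ and $\mathbb E\Lambda=b_n+o(1)$.*

*Proof. The variance.* Here $B=aa'+D/n$, and $\operatorname{tr}B=\mathbb E(f+g)$ by (S.7). Put $\eta=a'\Delta r$ and $U=f+g-\ell-\mathbb E(f+g)$. Then
$$X^\circ-\ell=U+\omega(a'r)\eta,\qquad Y^\circ=f-\ell+2\omega(a'r)\eta+\omega\eta^2.$$
In the expected product, the terms linear in $\eta$ tend to zero, because $\|\mathbb E(\eta\mid r)\|_4\le Cn^{-1/2}$. The cubic term tends to zero by this bound and (S.16).

For the quadratic term, put $M=\mathbb E\{(U+2f)\omega rr'\}$, which has bounded norm by (S.1). Lemma 5 and self-adjointness give
$$\mathbb E\{(U+2f)\omega\eta^2\}=a'\mathbb E(\Delta M\Delta)a=\frac{\operatorname{tr}(MD)}n+o(1)=\mathbb E\{(U+2f)g\}+o(1).$$
Adding $\mathbb E\{U(f-\ell)\}$ yields $\Gamma=\mathbb EU^2+2\mathbb E(fg)+o(1)$, as required.

*The bias.* By definition, $\sqrt n\,\mathbb E\Lambda=\mathbb E\{\psi_0(r_0'\Delta r_0)(a'\Delta r_0)\}$. Apply (S.10), conditionally on $r_0$, with $\Phi=\{r_0'(G-I)r_0\}\,ar_0'$. Multiplying by $\psi_0$ and taking expectations gives
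$$\mathbb E\Big[\psi_0\Big\{r_0'\Delta r_0-\frac{\hat\omega(r_0'G_1r)^2}n\Big\}\{\hat\omega(a'r)(r_0'G_1r)-a'r_0\}\Big]=O(1/n).$$

Consider the part containing $r_0'\Delta r_0$. With $\omega$ in place of $\hat\omega$, it equals $\sqrt n\,\mathbb E\Lambda$ by (S.7). The replacement error is $\mathbb E(\xi'G_1\tilde\xi)$, where
$$\xi=\mathbb E_r\{\psi(r'\Delta r)r\},\qquad\tilde\xi=\mathbb E_r\{(\hat\omega-\omega)(a'r)r\}.$$
As in (S.13), $\mathbb E|\xi|^2\le Cn$. By (S.1) and (S.9), $\mathbb E|\tilde\xi|^2\le C/n$. So this error is $O(1)$.

The term $\mathbb E\{\psi_0(a'r_0)\hat\omega(r_0'G_1r)^2\}/n$ is also $O(1)$, by (S.1). We conclude that
$$\mathbb E\Lambda=n^{-3/2}\,\mathbb E\{\psi_0\,\hat\omega^2(a'r)(r_0'G_1r)^3\}+O(n^{-1/2}).$$
By independence and uniform integrability, $\|\psi_0(\hat\omega^2-\omega^2)a'r\|_4\to0$. With $Z_0=r_0'r/\sqrt n$ and $Z_1=r_0'\Delta r/\sqrt n$, both bounded in $L^4$, it follows that
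$$\mathbb E\Lambda=\mathbb E\{\psi_0\psi(Z_0+Z_1)^3\}+o(1).$$

The $Z_0^3$ term is $b_n$. The $Z_0^2Z_1$ term tends to zero, because $\|\mathbb E(Z_1\mid r_0,r)\|_4\le Cn^{-1/2}$. The $Z_1^3$ term tends to zero by this bound and (S.16), applied to $r_0/\sqrt n$, $r/\sqrt n$ and $\phi=\psi_0\psi$.

For the last term, put $T_k=\mathbb E\{\psi(e_k'r)rr'\}$. Then $\|T_k\|\le C$ and $\sum_k\|T_k\|_F^2=n^{3/2}b_n$. Consequently,
$$\sum_k\|T_k\|_*\le d\Big(\sum_k\|T_k\|_F^2\Big)^{1/2}\le Cn^{7/4}.$$
Lemma 5 now gives
$$n^{3/2}\,\mathbb E(\psi_0\psi Z_0Z_1^2)=\sum_k\mathbb E\operatorname{tr}(T_k\Delta T_k\Delta)=\sum_k\langle T_k,\mathcal R\mathcal LT_k\rangle+O(n^{5/4}).$$
By Hölder's inequality, $\sum_k(r_0'T_kr_0)^2=|\mathbb E_r\{\psi(r_0'r)^2r\}|^2\le C|r_0|^4$. Therefore
$$0\le\sum_k\langle T_k,\mathcal R\mathcal LT_k\rangle\le\frac1\gamma\sum_k\langle T_k,\mathcal LT_k\rangle\le\frac Cn\,\mathbb E(\omega_0^2|r_0|^4)\le Cn.$$
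The $Z_0Z_1^2$ term is thus $O(n^{-1/4})$. ∎

### S4. Proof of Theorem 1

Existence and uniqueness were shown in Lemma 2 and after (S.11). Let $S=n^{-1}\sum_jv_jv_j'$, which is invertible with probability tending to one. The residual sum of squares of $\epsilon$ on $(1,x)$ is $n/(S^{-1})_{11}$. Hence
$$1-R^2=\frac{1-\rho_p^2}{(S^{-1})_{11}\{n^{-1}\sum_j\tilde y_j^2-(n^{-1}\sum_j\tilde y_j)^2\}}.$$
By Lemma 4, $\|S^{-1}-H\|=O_P(n^{-2})$. Also $H_{11}=Q_{11}a'Ga$. Both $a'Ga-1$ and $n^{-1}\sum_j(\tilde y_j^2-1)$ are $O_P(n^{-1/2})$, so
$$\frac{1-R^2}{1-\theta_n}=1-\frac W{\sqrt n}+O_P(1/n),$$
where $W$ is formed with $u_1=u_2=a$ and $\ell=\tilde y^2-1$. Lemmas 6 and 7 complete the proof. ∎

### S5. Special cases

**Proof of Remark 2.** For $\delta\le1/2$, (S.3) handles all ranks $k\le n/(8K)$. This proves (a). Under (b), Chebyshev's inequality gives $\mathbb P(|Pv|^2\ge k/2)\to1$ uniformly over the larger ranks.

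Under (c), write $u'v=s+\sqrt{1-s^2}\,Z$ for unit $u$, where $Z$ is a standardized linear combination of $z$. For small $t$, we have $\mathbb P(|u'v|\le t)\le C\sqrt t$. This follows from the density bound if $1-s^2\ge t$, and from Chebyshev's inequality otherwise. If $|Pv|^2<t^2k/2$, at least half of the $k$ coordinates of $Pv$ in an orthonormal basis of the range have modulus below $t$. By Markov's inequality, this has probability at most $2C\sqrt t$. Taking $t$ and then $\delta$ small proves the claim. ∎

**Proof of Corollary 1.** Write $v=e_2+Tw$, where $TT'=I-e_2e_2'$. Split each $w_i$ into its centered truncation at level $L$ and a remainder. Unit linear combinations of the truncations have bounded eighth moments for fixed $L$. Those of the remainders have fourth moments tending to zero uniformly as $L\to\infty$. This proves Assumption 1.

For symmetric $M,M_0$ and a vector $h$, independence gives
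$$\operatorname{Cov}(w'M_0w,\ w'Mw+h'w)=2\operatorname{tr}(M_0M)+\sum_i(M_0)_{ii}\{(\tau_i-3)M_{ii}+h_i\mathbb Ew_i^3\}.\tag{S.17}$$
Therefore, whatever the value of $m$,
$$\operatorname{Var}(v'Mv)\le C\|M\|_F^2,\qquad|\operatorname{Cov}(\epsilon^2,v'Mv)|\le C\|M\|.\tag{S.18}$$
Assumption 2 follows from Remark 2(b). It remains to evaluate the quantities in Theorem 1.

*The center.* The trace of (S.7) gives $\mathbb E\omega=\omega_*:=1-d/n$. Put $q=(v'Qv-\operatorname{tr}Q)/n$ and $\bar\omega=(1+\operatorname{tr}Q/n)^{-1}$. Then $\omega-\bar\omega=-\omega\bar\omega q$ and $\|q\|_2\le Cn^{-1/2}$. By (S.18) and the uniform integrability of $\epsilon^4$,
$$\operatorname{Cov}(\epsilon^2,\omega)=-\bar\omega^2\,\mathbb E\{(\epsilon^2-1)q\}-\bar\omega\,\mathbb E\{(\epsilon^2-1)(\omega-\bar\omega)q\}=o(n^{-1/2}).$$
Moreover, $Q^{-1}-\omega_*I=\mathbb E\{(\omega-\omega_*)vv'\}$ has norm $O(n^{-1/2})$ by (S.1). Inverting gives
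$$1/Q_{11}=\omega_*+\operatorname{Cov}(\epsilon^2,\omega)+O(1/n)=1-c_n+o(n^{-1/2}).$$

*The bias.* The same estimates give $\|\psi-\omega_*^{3/2}\epsilon\|_4\to0$. By (S.12) and $\|Q\|\le C_0$, it suffices to show that $\|\mathbb E(\epsilon v^{\otimes3})\|_F=O(\sqrt n)$.

The tensors $\mathbb E(\epsilon w)=\beta$ and $\mathbb E(\epsilon w^{\otimes2})=\sum_i\beta_i(\mathbb Ew_i^3)e_i^{\otimes2}$ have bounded norms. The tensor $\mathbb E(\epsilon w^{\otimes3})$ is the sum of $\sum_i(\tau_i-3)\beta_ie_i^{\otimes3}$, which has bounded norm, and three permutations of $\beta\otimes I_m$. The contraction $T^{\otimes3}$ maps $\beta\otimes I_m$ to $e_1\otimes TT'$, whose norm is at most $\sqrt d$. Hence $b_n\to0$.

*The variance.* We have $\|f-\epsilon^2\|_2\to0$, and (S.18) gives $\operatorname{Var}g\to0$. By (S.7) and (2.2),
$$\mathbb Eg=\operatorname{tr}D/n=\mathbb E\{(f+g)(1-\omega)\}=c_n(1+\mathbb Eg)+o(1).$$
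Thus $\mathbb Eg=\nu_n+o(1)$ and $\sigma_n^2=s_n^2+o(1)$. The second formula for $s_n^2$ follows from (S.17) and $(\alpha'\beta)^2=1-\rho_p^2$. ∎

**Proof of (2.4).** Each $u'v$ is a polynomial of degree at most three in independent signs. Hypercontractivity gives $\|u'v\|_8\le7^{3/2}|u|$ (O'Donnell (2014), Theorem 9.21), so Assumption 1 holds.

For $m\ge3$, each nonconstant monomial arises as the product of at most $2m$ ordered pairs of coordinates of $v$. Hence $\operatorname{Var}(v'Pv)\le2m\|P\|_F^2=O(n^{3/2})$, and Remark 2(b) applies.

Since $|v|^2=d$, direct substitution gives
$$Q=D=\frac n{n-d}I,\qquad f=1,\qquad g=\frac d{n-d},\qquad\theta_n=\frac dn,\qquad\sigma_n^2=\frac{2d}{n-d}.$$
Let $Z=\sum_{1\le j<k\le m}w_jw_k$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=p$, and counting triangles gives $\mathbb EZ^3=m(m-1)(m-2)$. The coordinatewise product of two independent sign vectors is again a vector of independent signs. Therefore
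$$n^{3/2}b_n=\mathbb E\{y_1y_2(v_1'v_2)^3\}=\mathbb E[w_0\{1+w_0(1+Z)\}^3]=4+3p+m(m-1)(m-2).$$
Since $m^2/n\to2c$, we obtain $b_n\to(2c)^{3/2}$. ∎

### S6. Proof of Theorem 2

The ratio $\hat\epsilon_j/s_e$ is unchanged if we use the residuals of $\epsilon$ on $(1,x)$. With this scaling, $\hat\epsilon_j=e_1'S^{-1}v_j/(S^{-1})_{11}$ and $s_e\to1$ in probability. Also
$$e_1'Hv_j=\sqrt{Q_{11}}\,\hat\omega_j\,a'G_jr_j.$$
Put $t_j=\sqrt{\omega_*}\,a'G_jr_j$. The variables $t_j^4$ are UI, and $\hat\omega_j-\omega_*\to0$ in probability. Together with $\|S^{-1}-H\|=O_P(n^{-2})$ and exchangeability, this gives
$$\hat V=\frac1n\sum_j(\tilde y_j^2-t_j^2)^2+o_P(1).$$

We have $t_1=\epsilon+\sqrt{\omega_*}\,\eta+o_P(1)$, where $\eta=a'\Delta r$. Apply Lemma 6 conditionally on $r$, as for (S.16). The bounded Lipschitz distance between the conditional law of $\eta$ and $N\{0,\Gamma(r)\}$ tends to zero in probability, for some tight $\Gamma(r)\ge0$. Since $\eta^2$ is UI, truncation gives $\Gamma(r)-\mathbb E(\eta^2\mid r)\to0$ in probability.

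Now $\mathbb E(\eta^2\mid r)=r'Vr$, where $V=\mathbb E(\Delta aa'\Delta)$ has norm $O(1/n)$. By (S.18) and Lemma 5 with $M=I$,
$$\omega_*\,r'Vr=\operatorname{tr}V+o_P(1)=\operatorname{tr}D/n+o_P(1)=\nu_n+o_P(1).$$
Let $Z\sim N(0,1)$ be independent of $z$. For smooth compactly supported $\chi$, it follows that
$$\mathbb E\chi(\tilde y_1,t_1)=\mathbb E\chi(\tilde y,\epsilon+\sqrt{\nu_n}Z)+o(1).$$

By (S.5), replacing $G_1$ and $G_2$ by $G_{12}$ changes $t_1$ and $t_2$ by $o_P(1)$. Hence
$$\operatorname{Cov}\{\chi(\tilde y_1,t_1),\chi(\tilde y_2,t_2)\}=\operatorname{Var}\Psi(G_{12}a)+o(1),\qquad\Psi(u)=\mathbb E\chi(\tilde y,\sqrt{\omega_*}\,u'r).$$
This tends to zero by Lemma 3(i). So the average of the $\chi(\tilde y_j,t_j)$ differs from its mean by $o_P(1)$. Uniform integrability extends these conclusions to the quartic polynomial in $\hat V$, giving
$$\hat V=\mathbb E\{\tilde y^2-(\epsilon+\sqrt{\nu_n}Z)^2\}^2+o_P(1)=\operatorname{Var}(\tilde y^2-\epsilon^2)+4\nu_n+3\nu_n^2+o_P(1).$$
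Since $s_n^2\ge2\nu_n$, we obtain $\hat s^2-s_n^2\to0$ in probability. Corollary 1 also gives $(1-\hat\rho^2)/(1-\rho_p^2)\to1$ in probability. The coverage statement follows from Corollary 1 and Slutsky's theorem. ∎
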